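# The Value of Search Optimization: Beam Search Within a Factor *e* of the Best Trained Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning as search optimization trains a beam search to lose the correct hypothesis as rarely as possible, restarting it after every loss. We ask how much such training can gain once the data are modeled correctly. Over ordinary beam search of width $b$, the worst-case gain is exactly a factor $b$. Almost all of it can be had without training. If the best discarded value is subtracted from every surviving value, the expected number of errors is at most $(1+1/b)^b<e$ times that of the best possible search of the same width. This holds for every distribution, output length and width, and extends to estimated models with an additive KL term. No deterministic rule without lookahead achieves a factor below $2-1/b$. We also determine the exact worst-case exchange rate between width and errors.

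## 1. Introduction

Daumé and Marcu (2005) proposed training a structured predictor inside the search that will decode it. Their framework, LaSO, counts an error whenever the queue loses the correct hypothesis. It then updates the weights and restarts from that hypothesis. Their theorems concern this count, and their experiments show that weights trained with one beam size can do badly with another. They suggest that much of what is learned concerns the search rather than the data.

We ask how large that part can be. Suppose the distribution of outputs given the input is known. *By what factor can training for the search still reduce the number of errors?* Some gain is to be expected. A probable hypothesis may hold a slot that many less probable ones could have used in turn, and a trained search can foresee this.

We show that such foresight is worth less than a factor $e$. The bound is attained by a one-line change to beam search that uses only next-step probabilities. An accurate model trained by likelihood therefore serves every beam size at once. We then show which parts of this statement cannot be strengthened.

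## 2. Previous Work

LaSO is closely related to the early updates of Collins and Roark (2004), and Wiseman and Rush (2016) use its restarts for neural models. Xu and Fern (2007) gave a counterexample to its convergence claim and proved convergence under other margin conditions. Negrinho et al. (2018) proved regret bounds for training at a fixed width, given a no-regret learner for the chosen surrogate. These results analyze training. They do not bound its benefit over an accurate model.

Other work studies a single pass of search. Zhuo et al. (2020) characterize Bayes optimal scores for retrieval by beam search. Duran-Martin (2026) justifies keeping the most probable paths by a one-step predictive criterion. He et al. (2026) bound the sampling cost of retaining a target response. We know of no earlier comparison between an untrained search and the optimal number of restarts.

Our subtraction step is that of Misra and Gries (1982), in the weighted form of Agarwal et al. (2012). Similar charging is used in caching (Young, 2002), where a deterministic cache of size $b$ loses a factor $b$ against the optimum of equal size (Sleator & Tarjan, 1985). The main new ingredient here is the argument that gives a constant at equal size. Our partitions resemble tree layouts in external memory (Gil & Itai, 1999; Alstrup et al., 2002), where a block is limited in total size rather than width.

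## 3. Search with a Known Model

### 3.1 Search and Errors

Fix an input $x$. The search space is a finite tree whose leaves, all at depth $T$, are the outputs. The correct output $y$ is drawn from $p=p(\cdot\mid x)$, and we identify it with its path. We write $p(n)$ for the probability that $y$ passes through node $n$.

A *search of width $k$* starts with the root in its queue. At each depth it replaces the queue by at most $k$ children of its members, and by at most one at depth $T$. If the node of $y$ at that depth is missing, an *error* occurs there and the queue is reset to that node. This is the LaSO error count for beam search with a unique correct path. It is also the number of corrections a user must supply in interactive decoding.

Let $\mathrm{err}$ denote the expected number of errors, and let $\mathrm{opt}_k$ be its minimum over searches of width $k$. These searches may depend arbitrarily on $x$, on $p$ and on earlier corrections. Thus $\mathrm{opt}_k$ is a lower bound for every choice of features, weights and heuristic. Randomization does not lower it.

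### 3.2 Searches as Partitions

Given a deterministic search, call $n$ a *cut* if the search errs at $n$ when $y$ passes through it. Deleting the edge above each cut splits the tree into *blocks*. A block consists of a starting node and the queues that follow it while no correction arrives. It has at most $k$ nodes at each depth and at most one at depth $T$.

Conversely, every such *partition of width $k$* defines a search, which keeps the current block in its queue. The errors on $y$ are the cuts on $y$.

Fix a partition. Let $O_n$ be the part of $n$'s block at or below $n$, and let $\omega(n)$ be the largest number of nodes of $O_n$ at one depth. Call $n$ *closed* if $O_n$ does not reach depth $T$. Going down a block, $\omega$ cannot increase and closed nodes have closed descendants. The next observation is akin to register counting for expression trees (Sethi & Ullman, 1970).

**Lemma 1.** *Any distinct nodes of $O_n$ at one depth can be ordered $u_0,u_1,\dots$ so that $\omega(u_i)\le\omega(n)-i$ for all $i$, and $u_i$ is closed for $i\ge1$.*

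*Proof.* Order them by the greatest depth that $O_{u_i}$ reaches, deepest first. At every depth occupied by $O_{u_i}$, each of the disjoint sets $O_{u_0},\dots,O_{u_{i-1}}$ also has a node. Only $O_{u_0}$ can contain the block's node at depth $T$. ∎

### 3.3 Queue Updates

**Probability updates.** Ordinary beam search, $\mathrm{Prob}_b$, keeps the $b$ most probable candidates at each depth and outputs the most probable at depth $T$. In the worst case its width buys nothing (Appendix B).

**Theorem 2.** *For all $b$ and $k$, $\mathrm{err}(\mathrm{Prob}_b)\le k\cdot\mathrm{opt}_k$, and the factor $k$ cannot be reduced for any $b$. For $b\ge2$, the worst value of $\mathrm{err}(\mathrm{Prob}_b)/\mathrm{opt}_b$ at depth $T$ is $\Theta(\min\{b,\,1+\log_bT\})$.*

**Subtractive updates.** Figure 1 defines $\mathrm{Sub}_b(q)$ for a model $q$, which need not equal $p$. A hypothesis pays for its slot whenever another is discarded, so it cannot block a long series of lighter ones indefinitely. The running time is that of ordinary beam search.

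> **On starting or restarting at $n$:** set the queue to $\{n\}$ and $c(n)=1$.
>
> **At each depth $t$:**
> 1. Give each child $u$ of a queue member $m$ the value $a(u)=c(m)\,q(u\mid m)$.
> 2. If $t=T$, keep one child of largest value and stop.
> 3. Let $\theta$ be the $(b+1)$-st largest value, or $0$ if there are at most $b$ children.
> 4. Keep the children with $a(u)>\theta$, and set $c(u)=a(u)-\theta$.

*Figure 1. Subtractive beam search.*

To state the bound, roll a fair die with faces $0,1,\dots,b$. Let $h(j)$ be the expected number of rolls needed for the total to reach $j$, with $h(j)=0$ for $j\le0$. The function $h$ is nondecreasing, and conditioning on the first roll gives

$$\sum_{i=0}^{b}\bigl(h(j)-h(j-i)\bigr)=b+1\qquad(j\ge1).\tag{1}$$

Induction gives $h(k)=(1+1/b)^k$ for $1\le k\le b+1$. Wald's identity gives $h(k)\le2+2(k-1)/b$ for all $k\ge1$. Our main theorem is proved in Appendix A.

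**Theorem 3.** *For all $p$, $q$, $b$ and $k$,*

$$\sqrt{\mathrm{err}(\mathrm{Sub}_b(q))}\le\sqrt{h(k)\,\mathrm{opt}_k}+\bigl(1+\sqrt{h(k)}\bigr)\sqrt{\mathrm{KL}(p\,\|\,q)}.$$

*For $q=p$, the factor $h(k)$ is the exact worst case of this rule.*

**Corollary 4.** *For every distribution and every width, $\mathrm{err}(\mathrm{Sub}_b(p))\le e\cdot\mathrm{opt}_b$. More generally, $\mathrm{err}(\mathrm{Sub}_b(p))\le e^{k/b}\,\mathrm{opt}_k$ for $k\le b$.*

The KL term is the excess log loss, so any guarantee for likelihood training carries over. For example, fix inputs $x_1,\dots,x_N$ and draw the outputs independently from $p_i=p(\cdot\mid x_i)$. Given a finite model class $\mathcal Q$, let $\hat q_i$ be the Bayesian predictive distribution after $i-1$ examples, under a uniform prior.

**Corollary 5.** *For every $b$, running $\mathrm{Sub}_b(\hat q_i)$ on example $i$ gives an expected total number of errors of at most*

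$$3\sum_i\mathrm{opt}_b(p_i)+78\Bigl(\ln|\mathcal Q|+\min_{q\in\mathcal Q}\sum_i\mathrm{KL}\bigl(p_i\,\|\,q(\cdot\mid x_i)\bigr)\Bigr).$$

*Proof.* For each $q\in\mathcal Q$ we have $\prod_i\hat q_i(y_i)\ge|\mathcal Q|^{-1}\prod_iq(y_i\mid x_i)$. Hence the bracket bounds $\mathbb E\sum_i\mathrm{KL}(p_i\|\hat q_i)$. Now square Theorem 3, using $h(b)<e$ and $(\alpha+\beta)^2\le1.1\alpha^2+11\beta^2$. ∎

The models $\hat q_i$ do not depend on $b$, and fitting them requires no search.

## 4. Limits

### 4.1 Rules Without Lookahead

Call a rule *local* if its choices depend only on $T$, on its corrections, and on the candidates it has generated and their probabilities. Both $\mathrm{Prob}_b$ and $\mathrm{Sub}_b(p)$ are local. The next argument adapts the paging adversary of Sleator and Tarjan (1985).

**Theorem 6.** *For $k\le b+1$, no deterministic local rule of width $b$ guarantees a factor below $1+(k-1)/b$ against $\mathrm{opt}_k$.*

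*Proof.* Let $T=N+2$. A path called the spine sheds one branch of probability $\varepsilon$ at each depth $1,\dots,N$. For now, each branch is a path. Follow the run in which no correction arrives. If the rule drops the spine, it errs with probability at least $1-N\varepsilon$ while $\mathrm{opt}_k\le N\varepsilon$, which suffices for small $\varepsilon$.

Otherwise it drops $D\ge N-b+1$ branches by depth $N$. Give each of these the interval of depths at which it was a candidate. At most $b$ intervals contain any depth, so they split into $b$ families of disjoint intervals. Select the $k-1$ largest families. In each selected branch, give the node that was dropped $N$ equally likely children. This does not change the run we followed.

A search of width $k$ keeps the spine, and keeps each selected branch until it splits. Hence $\mathrm{opt}_k\le N\varepsilon$. The rule errs on every dropped branch, and errs again on a selected branch with probability at least $1-1/N$. Its expected count is at least $\varepsilon D\bigl(1+(1-1/N)(k-1)/b\bigr)$. Let $N\to\infty$. ∎

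### 4.2 Incremental Input

So far the model has conditioned on the whole input. This cannot be dropped. Suppose a hidden Markov model generates $(x,y)$, and the queue at depth $t$ may depend only on the first $t$ input symbols and earlier corrections. Define the optimum over such searches, averaging over $x$.

**Theorem 7.** *Given the model, and $b$ and $T$ in unary, it is NP-hard to approximate this optimum within any constant factor. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time rule achieves a constant factor.*

The proof is in Appendix C.

### 4.3 Effect of Beam Size

Theorem 3 already implies that extra width gives at most linear returns. Between optimal searches the exchange rate is exact.

**Theorem 8.** *For every search of width $k$ there is a search of width $b$ that makes at most $\lceil k/b\rceil$ times as many errors on every output. The supremum of $\mathrm{opt}_b/\mathrm{opt}_k$ over distributions is $\lceil k/b\rceil$.*

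*Proof of the upper bound.* Take a block with root $r$ and $j=\omega(r)>b$. Retain the nodes that have $\omega>j-b$ or are not closed. They form a subtree containing $r$, with at most $b$ nodes per depth by Lemma 1. Cut off the remaining pieces. Their roots are closed and have $\omega\le j-b$. Repeat within each piece.

A path that stays in the original block to depth $T$ receives no new cut there. Any other path receives at most $\lceil k/b\rceil-1$ before the old cut by which it leaves. ∎

The lower bound is in Appendix B. Table 1 collects the factors.

| Search of width $b$ | Against $\mathrm{opt}_k$ | At $k=b$ |
|---|---|---|
| Optimally trained | $\lceil k/b\rceil$ | $1$ |
| Any deterministic local rule ($k\le b+1$) | at least $1+(k-1)/b$ | at least $2-1/b$ |
| $\mathrm{Sub}_b(p)$ | $h(k)$ | $(1+1/b)^b$ |
| $\mathrm{Prob}_b$ | $k$ | $b$ |

*Table 1. Worst-case ratios of expected error counts.*

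The values used by $\mathrm{Sub}_b$ depend on the rest of the queue, whereas LaSO gives each node a fixed score. A fixed score can also serve all widths, if it may depend on the whole of $p$. We use the doubling method of Alstrup et al. (2002).

**Theorem 9.** *For every $p$ there is a score $g$, additive along paths, such that beam search ranked by $g$ makes at most $4\,\mathrm{opt}_b$ expected errors at every width $b$.*

*Proof.* Let $b_1=1$, and let $b_{i+1}$ be the least width, if any, whose optimum is below $\mathrm{opt}_{b_i}/2$. Let $F_i$ be an optimal set of cuts for width $b_i$. Define

$$g(n)=-\sum_i(T+1)^i\,\bigl|F_i\cap\text{path to }n\bigr|.$$

Given $b$, take the last $i$ with $b_i\le b$ and put $F=\bigcup_{j\ge i}F_j$. These cuts give a partition of width $b$ with expected cost at most $2\,\mathrm{opt}_{b_i}\le4\,\mathrm{opt}_b$.

After a start at $n$, nodes of $O_n$ lose less than $(T+1)^i$ in score, while all other descendants lose at least that much. The search therefore retains $O_n$. Between a start and the next error, $y$ must pass a cut of $F$. ∎

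## 5. Summary and Discussion

Given an accurate model conditioned on the whole input, training for the search can improve the LaSO error count by at most a factor $e$ over a rule that needs no such training. Daumé and Marcu found that mismatched beams cost up to 5.5 points of f-score. For the error count, Corollary 5 and Theorem 9 show that a single model or score can limit the cost of a mismatch to a constant factor.

These results leave room for search-based training. When the features cannot express the distribution, the KL term may dominate. We also bound the number of restarts rather than the f-score of an uncorrected run, and we report no experiments. The best constant for deterministic local rules remains open between $2-1/b$ and $(1+1/b)^b$, as does the value of randomization for such rules.

## Appendix A. Proof of Theorem 3

Assume the divergence is finite, and delete the nodes with $q(n)=0$. Fix an optimal partition of width $k$. Cuts, $O_n$, $\omega$ and closedness all refer to it.

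A *phase* of $\mathrm{Sub}_b(q)$ begins at the root or at a restart node $n$ of depth below $T$. It ends at the node $Z$ of the next error, or at $Z=y$ if there is none. Let $I$ indicate that it ends in an error. For $u$ below $n$, define the progress

$$G_n(u)=\begin{cases}h(\omega(n))&u\notin O_n,\\ h(\omega(n))-h(\omega(u))&u\in O_n\text{ closed},\\ 0&\text{otherwise.}\end{cases}$$

It lies in $[0,h(k)]$ and is nondecreasing along paths.

**Step 1: total progress is bounded.** Fix $y$. For $n$ on $y$, let $N(n)$ count the cuts on $y$ strictly below $n$. Put

$$\Psi(n)=h(\omega(n))+h(k)\bigl(N(n)-1\bigr)$$

if $N(n)\ge1$, and $\Psi(n)=0$ otherwise. Then $0\le\Psi(n)\le h(k)N(n)$.

For $u$ below $n$ on $y$, we claim that $\Psi(n)-\Psi(u)\ge G_n(u)$. If $u\notin O_n$, then $N(u)\le N(n)-1$, so $\Psi(u)\le h(k)(N(n)-1)$. If $u\in O_n$, then $N(u)=N(n)$ and $\omega(u)\le\omega(n)$, and $N(u)\ge1$ when $u$ is closed. This proves the claim. Telescoping gives

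$$\sum_{\text{phases}}G_n(Z)\le h(k)\cdot\#\{\text{cuts on }y\}.\tag{2}$$

**Step 2: any $b+1$ nodes make unit progress on average.** Let $j=\omega(n)$ and take $b+1$ descendants of $n$ at one depth. Number them $u_0,\dots,u_b$, placing those in $O_n$ first, in the order of Lemma 1. Then

$$G_n(u_i)\ge h(j)-h(j-i).$$

For $i=0$ the right side is zero. For $i\ge1$ and $u_i\in O_n$ this follows from the lemma. For $u_i\notin O_n$ the left side is $h(j)$.

By (1), the average of $G_n$ over these nodes is at least $1$. Averaging over subsets extends this to every larger set of descendants at one depth.

**Step 3: progress pays for the error under $q$.** Consider the phase from $n$, followed for as long as its queue is nonempty. Let $d(u)$ be the value removed at candidate $u$. This is $\min\{a(u),\theta\}$ at depths below $T$, and we set $d(u)=a(u)$ at depth $T$. Extend $c(u)=a(u)-d(u)$ to all candidates.

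If $m$ is the parent of $u$, then

$$\frac{d(u)}{q(u\mid n)}=\frac{c(m)}{q(m\mid n)}-\frac{c(u)}{q(u\mid n)}.$$

Since $c(n)=1$ and $c(Z)=0$, these nonnegative ratios sum to $1$ along each path from $n$ to its $Z$. Taking expectations, and using the monotonicity of $G_n$, gives

$$\sum_ud(u)=1,\qquad\sum_ud(u)G_n(u)\le\mathbb E_q[G_n(Z)\mid n].\tag{3}$$

At a depth below $T$, at least $b+1$ candidates have $a(u)>z$ whenever $0\le z<\theta$. Step 2 shows that the candidates at this depth satisfy

$$\sum_ud(u)\bigl(G_n(u)-1\bigr)=\int_0^\theta\sum_{u:\,a(u)>z}\bigl(G_n(u)-1\bigr)\,dz\ge0.$$

At depth $T$, let $a^*$ be the value of the output, or $0$ if the queue has emptied. At most one candidate lies in $O_n$, and its value is at most $a^*$. The others have $G_n=h(j)\ge1$. The corresponding sum is therefore at least $-a^*$.

A value never exceeds the probability $q(\cdot\mid n)$ of its node. Summing over depths and applying (3),

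$$\mathbb E_q[I\mid n]\le1-a^*\le\mathbb E_q[G_n(Z)\mid n].\tag{4}$$

For $q=p$, (2) and (4) prove the bound.

**Step 4: change of measure.** We apply a standard Hellinger comparison, as in Foster et al. (2024), to each phase separately. Let $K(n)$ be the KL divergence between the laws of $Z$ under $p(\cdot\mid n)$ and $q(\cdot\mid n)$. For any function $0\le\phi(Z)\le M$, the triangle inequality and $\sum(\sqrt p-\sqrt q)^2\le\mathrm{KL}$ give

$$\Bigl|\sqrt{\mathbb E_p[\phi\mid n]}-\sqrt{\mathbb E_q[\phi\mid n]}\Bigr|\le\sqrt{MK(n)}.$$

Both $I$ and $G_n(Z)$ are functions of $Z$, so (4) yields

$$\sqrt{\mathbb E_p[I\mid n]}\le\sqrt{\mathbb E_p[G_n(Z)\mid n]}+\bigl(1+\sqrt{h(k)}\bigr)\sqrt{K(n)}.$$

The rule is deterministic, so each possible starting node $n$ begins a phase exactly when $y$ passes through it. Apply Minkowski's inequality over these nodes with weights $p(n)$. The three resulting sums are:

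- $\sum_np(n)\,\mathbb E_p[I\mid n]=\mathrm{err}(\mathrm{Sub}_b(q))$.
- $\sum_np(n)\,\mathbb E_p[G_n(Z)\mid n]\le h(k)\,\mathrm{opt}_k$, by (2).
- $\sum_np(n)K(n)=\mathrm{KL}(p\|q)$, because $p(y)/q(y)$ is the product over phases of $p(Z\mid n)/q(Z\mid n)$.

This proves the inequality.

**Tightness.** Start with a root of type $k$. A node of type $j\ge1$ has $b+1$ equally likely children, of types $j,j-1,\dots,j-b$. A node of type at most $0$, or of generation $L$, instead heads a path to depth $T$. Insert nonbranching paths so that siblings of positive type are developed one at a time, lowest type first.

Cut the heads of the terminal paths. A child of type $j-i$ is developed while $i$ siblings wait, so by induction this partition has width $k$. Hence $\mathrm{opt}_k\le1$. The rule drops all $b+1$ tied children at every branching, so its errors count the die rolls, up to $L$ of them. Let $L\to\infty$. ∎

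## Appendix B. Proofs of Theorems 2 and 8

**The factor $k$.** For an internal node $n$, let $\lambda(n)$ be $p(n)$ minus the probability of its most probable child. A search of width one holds the correct node after every step, whatever it chose. Hence $\mathrm{opt}_1=\sum_n\lambda(n)$.

In a phase of $\mathrm{Prob}_b$ starting at $n$, let $m_t$ be the most probable queue member at depth $t$. Then $p(m_{t+1})\ge p(m_t)-\lambda(m_t)$. The phase contributes $p(n)-p(m_T)\le\sum_{t<T}\lambda(m_t)$ to the expected count. Different phases use disjoint blocks, so

$$\mathrm{err}(\mathrm{Prob}_b)\le\mathrm{opt}_1\le k\cdot\mathrm{opt}_k$$

by the upper bound in Theorem 8.

**Dependence on $T$.** Fix an optimal partition of width $b$, and group the errors of $\mathrm{Prob}_b$ on $y$ by the block containing them. Suppose a group begins at $n$, and let $z$ be the last node of $y$ in $O_n$.

An error at depth below $T$ occurs at a node with at most $1/(b+1)$ of the probability of the previous restart node. The group therefore has at most $2+\log_{b+1}(1/p(z\mid n))$ errors. A given node is last in $O_n$ with probability at most $p(z\mid n)$, so the mean of the logarithm is at most the entropy of $z$. This is at most $\log_{b+1}(bT)$.

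The expected number of groups is at most $\mathrm{opt}_b+\Pr(\text{some error})$. If $\mathrm{opt}_b<1/2$, some leaf has probability at least $1-\mathrm{opt}_b>1/2$, and $\mathrm{Prob}_b$ outputs it. Thus $\Pr(\text{some error})\le2\,\mathrm{opt}_b$ in all cases, and

$$\mathrm{err}(\mathrm{Prob}_b)\le3\bigl(2+\log_{b+1}(bT)\bigr)\,\mathrm{opt}_b.$$

**Combs.** Both lower bounds use one family, with parameters $M\ge3$ and $D\ge0$. A comb of order $0$ is a path to depth $T$. The root of a comb of order $j\ge1$ has $D+1$ children:

- $D$ *decoys*, which are combs of order $0$, each of relative weight $2$.
- The start of a path of relative weight $M$, the *spine*. From it branch $M$ *teeth* of weight $1$, each a comb of order $j-1$.

The first tooth branches from the first spine node, and the spine ends at the last tooth. Consecutive teeth are $\ell_{j-1}+1$ levels apart, where $\ell_0=0$ and $\ell_j=1+M(\ell_{j-1}+1)\le(2M)^j$. Each tooth thus finishes branching before the next begins, and any $T>(2M)^j$ suffices.

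Cutting the roots of all combs of order $0$ gives a partition of width $j$ with one cut on each path. So $\mathrm{opt}_j\le1$.

**Lower bound in Theorem 2.** Take $D=b-1$. Started at the root of a comb, $\mathrm{Prob}_b$ fills its queue with the spine and the decoys. Each of the first $M-2$ teeth is then the lightest of $b+1$ candidates and is dropped. On a comb of order $j$,

$$\mathrm{err}(\mathrm{Prob}_b)\ge\sum_{i=1}^{j}\Bigl(\frac{M-2}{M+2b-2}\Bigr)^i.$$

For $j=k$ this tends to $k$ as $M\to\infty$. For $M=4b^2$ and $j\le b$ it is at least $j/2$, and $T>(8b^2)^j$ suffices. Together with the trivial ratio $1$, this gives the stated dependence on $T$.

**Lower bound in Theorem 8.** Take $D=0$ and order $k$. Fix an optimal partition of width $b$, whose cost is at most $k$. Call a tooth *final* if it is last on its spine, or if the spine has a cut after its branching node and no later than the next branching node.

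A spine with $f$ final teeth has cuts in $f-1$ different gaps. Conditioned on entering its comb, their expected cost is at least

$$\frac{1+2+\dots+(f-1)}{M}\ge\frac{(f-1)^2}{2M}.$$

So the comb that $y$ meets at any given order has $\mathbb E(f-1)^2\le2Mk$. The probability that $y$ takes a final tooth there is $\mathbb Ef/M\le(1+\sqrt{2Mk})/M$, which tends to $0$ as $M\to\infty$.

If $y$ takes no final tooth, it cannot enter $b$ successively nested teeth within one block. That block would contain the root of the last tooth and a node from each of $b$ spines, all at one depth. The first $k-1$ teeth therefore account for at least $\lfloor(k-1)/b\rfloor$ cuts.

The comb of order $1$ then reached has $M$ equally likely leaves, and at most one shares a block with its root. This gives a further cut with probability at least $1-1/M$. Hence $\mathrm{opt}_b\ge\lceil k/b\rceil-o(1)$, while $\mathrm{opt}_k\le1$. ∎

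## Appendix C. Proof of Theorem 7

For every $r\ge3$ and $\varepsilon>0$, minimum vertex cover in $r$-uniform hypergraphs is NP-hard to approximate within $r-1-\varepsilon$ (Dinur et al., 2005). Take an instance with $\nu$ vertices, $m\ge1$ edges and minimum cover size $\tau$. Set $b=r\nu-1$ and $L=\lceil\nu\ln(2m)\rceil$.

The hidden state records the step number and a uniformly random vertex $v$, chosen in a first step that emits a blank. The model then runs $L$ rounds for each edge $E$. A round has two steps:

1. Emit a blank. If $v\in E$, also store a uniform symbol from $\{1,\dots,\nu\}$ in the state.
2. Emit the stored symbol if there is one, and a uniform symbol otherwise.

A last step emits $v$. The model has polynomial size. The symbols emitted in the rounds are uniform, mutually independent and independent of $v$. After each round, each vertex has exactly one hidden prefix consistent with them.

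One search drops a minimum cover at the first step and keeps every other consistent prefix. It needs at most $(r-1)\nu+\nu-1=b$ slots. After a correction it needs at most $\nu$ slots and never errs again. So the optimum is at most $\tau/\nu$.

Now take any search of width $b$ and follow its uncorrected run. Call a vertex *lost* once its consistent prefix is absent after a round. In a round for an edge with no lost vertex, there are $r\nu>b$ pairs of a vertex of the edge and a stored symbol. One is discarded before the symbol is seen, so its vertex is lost with probability at least $1/\nu$.

The lost vertices therefore form a cover with probability at least $1-m(1-1/\nu)^L\ge1/2$. This set is independent of $v$, and the search errs if $v$ belongs to it. So the optimum is at least $\tau/(2\nu)$.

A constant-factor approximation of the optimum would thus approximate $\tau$ within a constant independent of $r$, which is NP-hard. Finally, the expected count of any rule here lies in $[1/(2\nu),T]$. For a polynomial-time rule, simulation estimates it within a factor $2$ in randomized polynomial time, which gives the second claim. ∎
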